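# Overlapping Givens Coordinate Descent: Matching Logarithmic Bounds on the Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Givens coordinate descent (GCD) learns a rotation matrix by applying $n/2$ plane rotations on disjoint coordinate pairs after each gradient evaluation. Disjointness makes the rotations commute, but it costs a factor $n-1$ in the convergence bound. In this paper we determine how far it can be relaxed. For an $\eta$-smooth loss on $SO(n)$, any $N$ distinct pairs, applied in any order, give sufficient descent at a learning rate of order $1/(\eta\log N)$. Our main result shows that this is optimal up to a constant. For all large $N$ and every learning rate above $C/(\eta\log N)$, we construct an $\eta$-smooth loss on which the greedy overlapping rule cycles forever through non-stationary points. The logarithm disappears in expectation if the pairs are shuffled. It also disappears, for every order, if the loss is geodesically convex on its initial sublevel set and has a unique minimizer.

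## 1 Introduction

Embedding indexes based on product quantization rotate their inputs before quantizing them. To train this rotation together with the embeddings, Jiang et al. (2022) introduced a family of Givens coordinate descent algorithms. An iteration computes all $\binom n2$ directional derivatives, selects $n/2$ disjoint pairs of axes, and rotates in those planes. For smooth, geodesically convex losses, their error bound after $T$ iterations is of order $(n-1)\eta D^2/T$, where $D$ is a diameter.

The factor $n-1$ arises because almost all of the derivatives are discarded. When the derivatives have equal magnitude, every perfect matching holds exactly a $1/(n-1)$ share of the squared gradient. Using more of the gradient requires overlapping pairs, whose rotations do not commute.

### 1.1 Products of Givens Rotations

Three lines of earlier work bear on such products.

**Riemannian Coordinate Descent** with single Givens rotations was analyzed by Shalit & Chechik (2013). It was extended to other selection rules and manifolds by Gutman & Ho-Nguyen (2019), Han et al. (2024) and Xu (2026). These methods compute each angle at the current iterate, although Han et al. also study a variant that freezes the Euclidean gradient. In our setting, all angles of an iteration are fixed before any rotation is applied.

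**Retractions** formed from an ordered product of all Givens rotations are classical (Celledoni & Iserles, 2001; Absil et al., 2008), and such products can be evaluated in parallel (Hamze, 2021). For a fixed retraction, general theory gives convergence at some sufficiently small learning rate (Boumal et al., 2019). It does not determine how that rate depends on the dimension or the order.

**Product Formulas** bound the distance between a product of exponentials and the exponential of the sum by commutators (Childs et al., 2021). Random ordering is known to improve such bounds (Childs et al., 2019). Summing the commutators pair by pair, however, can lose a factor of order $n$, which cancels the benefit of overlap. We use instead the dyadic decomposition behind the Rademacher–Menshov inequality (see Kashin & Saakyan, 1989).

### 1.2 Overlapping Pairs

Jiang et al. note that their proof needs commutativity, and they test what happens without it. In their experiment, overlap damages the greedy rule GCD-G and has little effect on the random rule GCD-R. This leaves open whether overlap can prevent convergence at learning rates well below $1/\eta$.

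A logarithmic loss is suggested by the norm of triangular truncation (Kwapień & Pełczyński, 1970), which governs the second-order term of a product. That fact does not settle the question. In the standard extremal example, much of the nuclear norm comes from a few very large singular values, whereas a rotation cannot move a unit vector by more than 2. We need an example in which logarithmically many contributions act at the same scale in different directions.

### 1.3 Our Contributions

All our results concern losses that are $\eta$-smooth on the whole of $SO(n)$.

- Theoretically, we show that overlapping GCD-G with $N$ pairs has a worst-case convergence threshold of $\Theta(1/(\eta\log N))$. This includes the original budget $N=n/2$. Hence no fixed multiple of $1/\eta$ is safe in all dimensions (Theorem 2).
- Algorithmically, we show that using all pairs replaces the factor $n-1$ in the number of gradient evaluations by $O(\log n)$. The factor becomes a constant under shuffling, in expectation, or under convexity with a unique minimizer (Theorem 1 and Corollary 1).
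- Methodologically, we give a finite field construction that controls the spectrum of the error in a product of Givens rotations (Section 3).

## 2 Method

### 2.1 Revisit Givens Coordinate Descent

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\mathfrak{so}(n)$ for the skew-symmetric matrices. The gradient $\nabla\mathcal L(R)\in\mathfrak{so}(n)$ is defined by $\frac{d}{dt}\big|_{t=0}\mathcal L(Re^{tX})=\langle\nabla\mathcal L(R),X\rangle$. Constants in $O(\cdot)$ are absolute.

**Definition 1.** A differentiable $\mathcal L:SO(n)\to\mathbb R$ is *$\eta$-smooth* if, for all $R\in SO(n)$ and $X\in\mathfrak{so}(n)$,
$$\mathcal L(Re^X)-\mathcal L(R)-\langle\nabla\mathcal L(R),X\rangle\le\tfrac\eta2\|X\|^2. \tag{1}$$
It is *two-sided $\eta$-smooth* if the absolute value of the left side obeys the same bound.

Inequality (1) is Assumption 2 of Jiang et al., imposed on the whole group. Our upper bounds use (1), and our counterexamples satisfy the two-sided version.

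Diagonalizing a skew-symmetric $X$ gives
$$\|e^X-I\|\le\|X\|,\qquad \|e^X-I-X\|_*\le\tfrac12\|X\|^2. \tag{2}$$
Thus the linear loss $\langle G,R\rangle$ is two-sided $\|G\|_{op}$-smooth. Up to an additive constant, it is the Procrustes loss $\|R+G/2\|^2$.

Because plane rotations are periodic, smoothness also bounds the gradient. Lemmas 1 and 2, Theorem 1 and Corollary 1 are proved in the Appendix.

**Lemma 1.** Let $\mathcal L$ be $\eta$-smooth, let $R,Q\in SO(n)$, and put $A=\nabla\mathcal L(R)$. Then

- (a) $\|A\|_{op}\le\pi\eta$;
- (b) $|\mathcal L(Q)-\mathcal L(R)|\le\frac{\pi^2}2\eta\|Q-R\|_*$;
- (c) $\mathcal L(RQ)-\mathcal L(R)\le\langle A,Q-I\rangle+6\eta\|Q-I\|^2$.

### 2.2 Givens Sweeps

For $X\in\mathfrak{so}(n)$ and a pair $e=\{i,j\}$, let $X_e$ keep the entries $(i,j)$ and $(j,i)$ of $X$ and set the others to zero. Then $\exp(X_e)$ is a Givens rotation.

**Definition 2.** For a list $\sigma=(e_1,\dots,e_N)$ of distinct pairs, the *sweep* of $X$ along $\sigma$ is
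$$\Pi_\sigma(X)=\exp(X_{e_1})\cdots\exp(X_{e_N}).$$
We write $X_\sigma=\sum_\ell X_{e_\ell}$.

For disjoint pairs, $\Pi_\sigma(X)=\exp(X_\sigma)$. For overlapping pairs we have three estimates.

**Lemma 2.** Suppose $X=X_\sigma$.

- (a) If $\sigma$ is a concatenation of $K$ matchings, then $\|\Pi_\sigma(X)-e^X\|_*\le\frac12\lceil\log_2K\rceil\,\|X\|^2$.
- (b) If the pairs are put in uniformly random order, then $\|\mathbb E\,\Pi_\sigma(X)-e^X\|_*\le2r\|X\|^2$, where $r$ is the largest Euclidean norm of a row of $X$.
- (c) For $p\ge1$, the degree $p$ part of the power series of $\Pi_\sigma(X)$ has Frobenius norm at most $\|X\|^p$.

### 2.3 Overlapping Descent Algorithm

One iteration with learning rate $\alpha>0$ computes $A=\nabla\mathcal L(R)$, chooses a list $\sigma$, and moves to
$$R^+=R\,\Pi_\sigma(-\alpha A). \tag{3}$$
When $\sigma$ is a perfect matching, this is the update of Jiang et al., up to the normalization of $\alpha$. We consider three overlapping choices.

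- **Overlapping GCD-G** takes the $N$ pairs with the largest $|A_{ij}|$ and lists them in decreasing order of that value. For $N=n/2$, this is GCD-G with the disjointness test removed.
- **Round robin** takes all pairs, arranged as $n-1$ perfect matchings when $n$ is even.
- **Shuffling** takes any set of pairs, possibly depending on $A$, and then orders it uniformly at random.

### 2.4 Complexity Analysis

A sweep costs $O(nN)$ arithmetic operations. With all pairs this is $O(n^3)$, the same order as the computation of the directional derivatives in the original algorithm. The savings below are in gradient evaluations, each of which requires a forward and a backward pass. We do not claim a saving in the number of rotations.

### 2.5 Convergence Analysis

The following convexity assumption of Jiang et al. is used only where we name it.

**Assumption 1.** The loss has a unique minimizer $R^*$. It is convex along every geodesic segment contained in $\{R:\mathcal L(R)<\mathcal L(R_0)\}$, where $R_0$ is the initial point.

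**Theorem 1.** Let $\mathcal L$ be $\eta$-smooth. The update (3) satisfies
$$\mathcal L(R^+)\le\mathcal L(R)-\tfrac\alpha2\|A_\sigma\|^2 \tag{4}$$
in each of the following cases.

- (a) The list is a concatenation of $K$ matchings and $\alpha\eta\le1/(1+5\lceil\log_2K\rceil)$. One may always take $K=N$.
- (b) The list is shuffled and $\alpha\eta\le1/30$. Here (4) holds in expectation over the order.
- (c) The list is arbitrary, Assumption 1 holds, $\mathcal L(R)\le\mathcal L(R_0)$, and $\alpha\eta\le1/30$.

For $K=1$, part (a) recovers the learning rate $1/\eta$ of the disjoint algorithm.

**Corollary 1.** Let $\mathcal L$ be $\eta$-smooth and put $\Delta=\mathcal L(R_0)-\min\mathcal L$.

- (a) Overlapping GCD-G with $\alpha\eta\le1/(1+5\lceil\log_2N\rceil)$ satisfies $\sum_t\|\nabla\mathcal L(R_t)\|^2\le n(n-1)\Delta/(\alpha N)$. In particular, its gradients tend to zero.
- (b) At the largest learning rates allowed by Theorem 1(a) and (b), $\min_{t<T}\|\nabla\mathcal L(R_t)\|^2$ is $O(\eta\Delta\log n/T)$ for round robin. Its expectation is at most $60\eta\Delta/T$ when all pairs are shuffled.
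- (c) Suppose Assumption 1 holds, and every $R$ with $\mathcal L(R)\le\mathcal L(R_0)$ is joined to $R^*$ by a geodesic of length at most $D$ along which $\mathcal L$ is convex. Then using all pairs, in any order, with $\alpha=1/(30\eta)$ gives $\mathcal L(R_T)-\mathcal L(R^*)\le60\eta D^2/T$.

Our main theorem shows that the logarithm in Theorem 1(a) is necessary both for descent and for convergence.

**Theorem 2.** There are absolute constants $C$ and $N_0$ with the following property. Let $N_0\le N\le\binom n2$, $\eta>0$ and $\alpha\ge C/(\eta\ln N)$. Run overlapping GCD-G with $N$ pairs and learning rate $\alpha$ from $R_0=I$.

- (a) There is a two-sided $\eta$-smooth linear loss for which
$$\mathcal L(R_1)-\mathcal L(R_0)\ge\alpha\|\nabla\mathcal L(R_0)\|^2>0.$$
- (b) There is a two-sided $\eta$-smooth loss for which the sequence $(R_t)$ is periodic, $\mathcal L(R_t)$ is constant, and $\nabla\mathcal L(R_t)\ne0$ for every $t$.

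Neither conclusion depends on how ties are broken.

## 3 Counterexamples

We prove Theorem 2 in four stages. Section 3.1 defines the combinatorial object that controls the second-order error of a sweep. Section 3.2 concentrates its spectrum at one scale. Section 3.3 converts it into sweeps, and Section 3.4 constructs the losses.

### 3.1 Signed Orders

For a total order $\prec$ on a finite set $U$, let $S_\prec(x,y)$ be $1$ if $x\prec y$, $-1$ if $y\prec x$, and $0$ if $x=y$. We write $\circ$ for the entrywise product.

**Definition 3.** A *signed order* on $U$ is a random pair $(a,\prec)$, where $a\in\{\pm1\}^U$ satisfies $\mathbb E\,aa^\top=I$ and $\prec$ is a total order that may depend on $a$. Its *drift* is the skew-symmetric matrix
$$\Gamma=\mathbb E\,[aa^\top\circ S_\prec].$$
Its *spectral variable* is the real random variable $\xi$ such that $\mathrm i\xi$ is a uniformly chosen eigenvalue of $\Gamma$.

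The basic example has $U=\{1,2\}$ and uniform signs, with $1\prec2$ exactly when $a_1=a_2$. Then $\Gamma_{12}=1$ and $|\xi|=1$. We build larger examples using two operations.

**Lemma 3 (product).** Given two independent signed orders, use the signs $a\otimes a'$ and the lexicographic order on $U\times U'$. The result is a signed order with drift $\Gamma\otimes I+I\otimes\Gamma'$. Its spectral variable is the sum of independent copies of $\xi$ and $\xi'$.

*Proof.* The lexicographic order has matrix $S_\prec\otimes\mathbf 1\mathbf 1^\top+I\otimes S_{\prec'}$. Multiply entrywise by $aa^\top\otimes a'a'^\top$ and take expectations. ∎

The second operation multiplies the spectral variable by a factor that has mean one and is occasionally very large.

**Lemma 4 (marking).** Let $2\le h\le q$ be powers of two. Let $F$ be the field with $q$ elements, $H\subset F$ an additive subgroup of size $h$, and $Y=F^{H\setminus\{0\}}$. Let $\chi_w\in\{\pm1\}^Y$, for $w\in Y$, be the additive characters of $Y$, indexed so that $\chi_w\chi_{w'}=\chi_{w+w'}$.

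Given a signed order on $U$ with drift $\Gamma$ and a target $\tau\in F$, there is a signed order on $Y\times U$ with drift $\rho_\tau\otimes\Gamma$, where
$$\rho_\tau\chi_w=\frac{1+q\cdot\#\{b:w_b=\tau\}}{h}\,\chi_w. \tag{5}$$
Its sign vector does not depend on $\tau$.

*Proof.* Take an independent uniform $u\in Y$ and use the signs $\chi_u\otimes a$. Their second moment matrix is $I$. For $c\in H$, define $z(c)\in Y$ by
$$z(c)_b=\frac cb\,(u_b+\tau),\qquad b\in H\setminus\{0\}.$$
Write $y\sim y'$ if $\chi_{z(c)}(y)=\chi_{z(c)}(y')$ for all $c\in H$. Since $z$ is additive,
$$\mathbf 1[y\sim y']=\mathbb E_{c\in H}\,\chi_{z(c)}(y)\chi_{z(c)}(y').$$

Order the points $(y,x)$ first by the class of $y$, using a uniformly random order of the classes. Within a class, order them by $x$ using $\prec$. Break the remaining ties by a uniformly random order of $Y$.

Comparisons decided at the first or third stage contribute zero to the drift. The drift is therefore $\rho_\tau\otimes\Gamma$, with
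$$\rho_\tau=\mathbb E_{u,c}\,\chi_{u+z(c)}\chi_{u+z(c)}^\top.$$
The eigenvalue of $\rho_\tau$ on $\chi_w$ is $|Y|\cdot\mathbb P(u+z(c)=w)$.

In characteristic two,
$$(u+z(c))_b=\tau+(1+c/b)(u_b+\tau).$$
For $c=0$, this vector is uniform. For $c\ne0$, its coordinate $c$ equals $\tau$, and its other coordinates are independent and uniform. Averaging over $c$ gives (5). ∎

### 3.2 Concentrating the Spectrum

We use the following observation twice. Let $\zeta_1,\dots,\zeta_k$ be i.i.d., with $\mathbb E|\zeta_1|\le\mu$ and $\mathbb P(|\zeta_1|\in[x,y])\ge p$. For $0<t<x$ with $k\mu\le t$,
$$\mathbb P\Big(\Big|\sum_\ell\zeta_\ell\Big|\in[x-t,\,y+t]\Big)\ge kp\,(1-k\mu/t). \tag{6}$$
Indeed, the $k$ events $\{|\zeta_\ell|\in[x,y],\ \sum_{\ell'\ne\ell}|\zeta_{\ell'}|\le t\}$ are disjoint. By independence and Markov's inequality, each has probability at least $p(1-k\mu/t)$.

**Lemma 5.** Put $\nu_2=1$ and $\nu_i=4^i\nu_{i-1}$ for $i\ge3$. For every $i\ge2$ there are a signed order on a set $U_i$ and a number $B_i\in[\nu_i^2,2\nu_i^2]$ such that
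$$\log_2|U_i|=O(\nu_i),\qquad \mathbb E|\xi_i|\le\nu_i,\qquad \mathbb P\Big(\frac{|\xi_i|}{B_i}\in\Big[\frac34,\frac54\Big]\Big)\ge\frac{\nu_i}{2B_i}.$$

*Proof.* Start from the basic example, with $B_2=1$. At stage $i\ge3$, mark the previous signed order with $h=4^i$, $q=h^3$ and $\tau=0$. Then take the product of $h$ independent copies.

The new variable $\xi_i$ is a sum of $h$ independent copies of $\rho\,\xi_{i-1}$, where $\rho$ is an independent, uniformly chosen eigenvalue from (5). Since $\rho\ge0$ and $\mathbb E\rho=1$, we get $\mathbb E|\xi_i|\le\nu_i$.

Put $\Lambda=(1+h^3)/h$ and $B_i=\Lambda B_{i-1}$. Then $B_i/\nu_i^2=\prod_{\ell=3}^i(1+64^{-\ell})\in[1,2]$. Moreover,
$$\mathbb P(\rho=\Lambda)=(h-1)h^{-3}(1-h^{-3})^{h-2}\ge\frac{1-2/h}{\Lambda}.$$

Let $\varepsilon_i=\sum_{\ell=3}^i2^{-\ell}\le1/4$. Define $\theta_i$ by
$$\mathbb P\big(|\xi_i|/B_i\in[1-\varepsilon_i,1+\varepsilon_i]\big)=\theta_i\nu_i/B_i,$$
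so that $\theta_2=1$. Apply (6) with $k=h$, $\mu=\nu_{i-1}$ and $t=2^{-i}B_i$. Here $k\mu/t\le2^i/\nu_i\le2^{-i}$, so
$$\theta_i\ge\theta_{i-1}(1-2\cdot4^{-i})(1-2^{-i}).$$
It follows that $\theta_i\ge1-\frac1{24}-\frac14>\frac12$ for all $i$.

Finally, $|U_i|=(q^{h-1}|U_{i-1}|)^h$, which gives
$$\frac{\log_2|U_i|}{\nu_i}\le\frac{\log_2|U_{i-1}|}{\nu_{i-1}}+\frac{6i\,4^i}{\nu_{i-1}}.$$
The last terms are summable, because $\log\nu_i$ grows quadratically in $i$. ∎

One more marking produces many drifts that share a sign vector and act mostly in different directions.

**Lemma 6.** For every sufficiently small $\gamma>0$, put $m=\lfloor1/(2304\gamma)\rfloor$. There is a set $U$ of size $s$, with $4/\gamma\le s\le e^{O(1/\gamma)}$, carrying signed orders $(a,\prec_1),\dots,(a,\prec_m)$ with a common sign vector and commuting drifts $\Gamma_j$. The rotations $O_j=\exp(-\gamma^2\Gamma_j/2)$ satisfy
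$$\Big\|\prod_{j\in J}O_j-I\Big\|^2\ge\frac{|J|\gamma s}{144}\qquad\text{for all }J\subset\{1,\dots,m\}. \tag{7}$$

*Proof.* Since $\nu_i\le\nu_{i-1}^2$ for $i\ge5$, Lemma 5 supplies a signed order with parameters $\nu,B$ and spectral variable $\xi$ such that $\gamma^{-1/6}\le\nu\le\gamma^{-1/3}$. In particular, $B\le1/\gamma$.

Choose a power of two $q$ with $4\le\gamma^2qB<8$, and put $k=\lceil1/(\gamma\nu)\rceil$. Then
$$q\ge4/\gamma\ge4m,\qquad 1/\gamma\le k\nu\le2/\gamma.$$
Choose distinct targets $\tau_1,\dots,\tau_m$ in the field with $q$ elements. To define $\prec_j$, mark with $h=2$ and target $\tau_j$, and take the product of $k$ independent copies. By Lemma 4, the same signs can be used for every $j$. The size satisfies $s\ge q$ and $\log s=O(k(\nu+\log q))=O(1/\gamma)$.

All the matrices $\rho_{\tau_j}$ are diagonal in the character basis, so the drifts commute. Up to sign, a uniformly chosen eigenangle $\varphi$ of $\prod_{j\in J}O_j$ is a sum of $k$ independent copies of
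$$\zeta=\frac{\gamma^2}4\Big(|J|+q\,\mathbf 1\big[w\in\{\tau_j:j\in J\}\big]\Big)\xi,$$
where $w$ is uniform in the field and independent of $\xi$. We have
$$\mathbb E|\zeta|\le\frac{\gamma^2|J|\nu}2,\qquad \mathbb P\Big(|\zeta|\in\Big[\frac34,\frac{25}8\Big]\Big)\ge\frac{|J|}q\cdot\frac{\nu}{2B}.$$

Apply (6) with $t=1/4$. Since $k\mu/t\le4|J|\gamma\le1/2$,
$$\mathbb P\Big(|\varphi|\in\Big[\frac12,\frac{27}8\Big]\Big)\ge\frac{|J|k\nu}{4qB}\ge\frac{|J|\gamma}{32}.$$
On this event, $1-\cos\varphi\ge1/9$. The left side of (7) equals $2s\,\mathbb E(1-\cos\varphi)$, and the bound follows. ∎

### 3.3 From Signed Orders to Sweeps

**Proposition 1.** For every sufficiently small $\gamma>0$, let $m$ and $s$ be as in Lemma 6. There are $d\le e^{O(1/\gamma)}$ and $A\in\mathfrak{so}(d)$ with the following properties.

- $\|A\|_{op}<2$, $\|A\|^2=2s$, and all nonzero entries of $A$ have the same magnitude.
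- The nonzero pairs of $A$ have orderings $\sigma_1,\dots,\sigma_m$ such that the products $P_0=I$ and $P_j=P_{j-1}\Pi_{\sigma_j}(-\gamma A)$ satisfy, for $0\le i,j\le m$,
$$\|P_i-P_j\|^2\ge\frac{|i-j|\gamma s}{576},\qquad |\langle A,P_i^\top P_j\rangle|\le3|i-j|\gamma s. \tag{8}$$

An exact gradient step moves a squared distance of at most $2\gamma^2s$. Each of these sweeps moves a squared distance that is larger by a factor $\Omega(1/\gamma)$.

*Proof.* **The matrix.** Draw $s^4$ independent samples of $(a,\prec_1,\dots,\prec_m)$. Form the empirical means of $aa^\top$ and of the $m$ matrices $aa^\top\circ S_{\prec_j}$. Their total expected squared Frobenius error is at most $(m+1)s^2/s^4\le1/s$. Fix a sample for which every error is at most $s^{-1/2}$.

Repeat this sample list $s^3$ times. Index the resulting $M=s^7$ items by a set $V$ of new coordinates. Let $W\in\mathbb R^{U\times V}$ have columns $a_v/\sqrt M$, and put
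$$A=\begin{pmatrix}0&W\\-W^\top&0\end{pmatrix},\qquad d=s+M.$$
Since $\|WW^\top-I\|\le s^{-1/2}$, the first property holds.

The list $\sigma_j$ visits the elements $v\in V$ in turn. For each $v$, it lists the pairs $\{x,v\}$, $x\in U$, in the order $\prec_j$ of item $v$. We call this part of the list the *star* of $v$.

**One sweep.** Fix $j$ and write $\Pi=\Pi_{\sigma_j}(-\gamma A)$. Let $\Theta_v$ be the $U\times U$ block of the product over the star of $v$. No other star touches coordinate $v$, so the block $\Pi_{UU}$ is the ordered product of the $\Theta_v$.

The angle matrix of one star has squared Frobenius norm $2\gamma^2s/M$. Terms of odd degree vanish in the $U\times U$ block. Computing the quadratic term and bounding the rest by Lemma 2(c) gives
$$\Theta_v=I-\frac{\gamma^2}{2M}\big(a_va_v^\top+a_va_v^\top\circ S_{\prec_{j,v}}\big)+O\Big(\frac{\gamma^4s^2}{M^2}\Big).$$
Errors here and in the next display are in Frobenius norm.

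Over one pass through the $s^4$ samples, $\sum_v\|\Theta_v-I\|=O(\gamma^2s^{-2})$. The product over one pass is therefore
$$\exp\Big(-\frac{\gamma^2}{2s^3}(I+\Gamma_j)\Big)+O(\gamma^2s^{-7/2}).$$
Both this product and the exponential are contractions, so taking the power $s^3$ multiplies the error by at most $s^3$. Thus $\|\Pi_{UU}-e^{-\gamma^2/2}O_j\|=O(\gamma^2s^{-1/2})$. For small $\gamma$, it follows that
$$\|\Pi_{UU}-O_j\|_{op}\le\gamma^2.$$

For $v\in V$, the diagonal entry is $\Pi_{vv}=\cos(\gamma/\sqrt M)^s\ge1-\gamma^2s/(2M)$. Put $\widehat O_j=O_j\oplus I_V$. Since $\Pi$ and $\widehat O_j$ are orthogonal,
$$\|\Pi-\widehat O_j\|^2=2\langle\widehat O_j,\widehat O_j-\Pi\rangle\le2\big(\gamma^2s+\tfrac12\gamma^2s\big)=3\gamma^2s.$$

**Several sweeps.** Let $i<j$, $\ell=j-i$ and $\widehat O=\widehat O_{i+1}\cdots\widehat O_j$. Telescoping and using $\ell\gamma\le1/2304$ gives
$$\|P_i^\top P_j-\widehat O\|\le2\ell\gamma\sqrt s\le\tfrac1{24}\sqrt{\ell\gamma s}.$$
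By (7), $\|\widehat O-I\|\ge\frac1{12}\sqrt{\ell\gamma s}$, which proves the first bound in (8). Since $\widehat O$ is block diagonal, $\langle A,\widehat O\rangle=0$. The second bound follows by Cauchy–Schwarz. ∎

### 3.4 Proof of Theorem 2

Put $T=2m+2$. There is an absolute constant $C_1$ with $Td\le e^{C_1/\gamma}$. Choose
$$\gamma=2C_1/\ln N,$$
which is sufficiently small when $N\ge N_0$. Then $Td\le\sqrt N\le n$.

We work on at most $Td$ coordinates, padding rotations with the identity and gradients with zeros. The greedy rule then selects every pair with a nonzero derivative, and any other selected pair has angle zero.

It suffices to construct the examples for learning rate $\gamma$ and an absolute smoothness constant $\eta_0$. Multiplying the loss by $\gamma/\alpha$ gives the same iterates at learning rate $\alpha$. The new smoothness constant $\eta_0\gamma/\alpha$ is at most $\eta$ if $C=2C_1\eta_0$.

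**Part (a).** Let $\mathcal L(R)=\langle A-7000I,R\rangle$, so that $\nabla\mathcal L(I)=A$. By (8),
$$\mathcal L(P_1)-\mathcal L(I)=\langle A,P_1\rangle+3500\|P_1-I\|^2\ge3\gamma s>\gamma\|A\|^2.$$
Perturb the nonzero entries of $A$ so that their magnitudes decrease strictly along $\sigma_1$. The greedy rule must then use $\sigma_1$. For a small enough perturbation, the strict inequality persists.

**Part (b), step 1: a closed orbit.** Let $p:\mathbb Z_T\to\{0,\dots,m\}$ run through
$$0,1,\dots,m,m,\dots,1,0,$$
and put $u(t)=p(t+1)-p(t)$. A sweep with gradient $u(t)A$ moves $P_{p(t)}$ to $P_{p(t+1)}$. Upward steps use the lists $\sigma_j$, downward steps use their reversals, and the two remaining steps are pauses.

We run $T$ copies of this motion, one at each phase:
$$R_t=\bigoplus_{r\in\mathbb Z_T}P_{p(t+r)},\qquad A_t=\bigoplus_{r\in\mathbb Z_T}u(t+r)A\ne0.$$

Let $t\ne t'$ have circular distance $j\le m+1$, and put $\delta=\|R_t-R_{t'}\|$. For $1\le i\le m$, the set $\{p\ge i\}$ is an arc of length $T-2i$. Summing the symmetric differences between these arcs and their shifts gives
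$$\sum_r|p(r+j)-p(r)|=2\sum_{i=1}^m\min\{j,2i,T-2i\}\ge\frac{4j}{m+1}\sum_{i=1}^m\min\{i,m+1-i\}\ge jm.$$
By (8), $\delta^2\ge jm\gamma s/576=\Omega(js)$.

The total variation of $u$ around the cycle is 4, and $|u|\le1$. Hence $\sum_r(u(r+j)-u(r))^2\le8j$, and $\|A_t-A_{t'}\|^2\le16js$. Applying (8) block by block also gives $|\langle A_t,R_t^\top R_{t'}\rangle|\le1728\,\delta^2$.

Thus the $R_t$ are distinct, and there is an absolute constant $b$ such that, for all $t\ne t'$,
$$\|A_t\|_{op}<b,\qquad \|A_t-A_{t'}\|<b\,\delta,\qquad |\langle A_t,R_t^\top R_{t'}\rangle|<b\,\delta^2. \tag{9}$$

**Step 2: removing ties.** Consider one copy. At each moving step, add $\varepsilon$ times a fixed skew-symmetric matrix to the gradient. Choose this matrix with the same support as $A$, so that for small $\varepsilon>0$ the magnitudes decrease strictly along the required list. At the first pause, use gradient $\varepsilon Z$ in its greedy order, where $Z\in\mathfrak{so}(d)$ is still to be chosen.

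The product of the first $T-1$ steps is now
$$Q(\varepsilon)=I+\varepsilon\gamma E+O(\varepsilon^2),\qquad E=E_0-P_mZP_m^\top,$$
where $E_0\in\mathfrak{so}(d)$ does not depend on $Z$. In this step only, implied constants may depend on the construction. For generic $Z$, each of $Z$ and $E$ has distinct nonzero magnitudes above the diagonal. Fix such a $Z$, and let $\sigma$ list all pairs of the copy in the greedy order of $E$.

The map $\Pi_\sigma:\mathfrak{so}(d)\to SO(d)$ has the identity as its derivative at $0$. By the inverse function theorem, there is $Z'=\varepsilon E+O(\varepsilon^2)$ with $\Pi_\sigma(-\gamma Z')=Q(\varepsilon)^{-1}$. For small $\varepsilon$, the greedy order of $Z'$ is $\sigma$. Using gradient $Z'$ at the second pause therefore closes the orbit exactly.

Redefine $R_t$ and $A_t$ from the $T$ phases of this perturbed orbit. For small $\varepsilon$, the strict inequalities (9) remain true and $A_t\ne0$. Ties between nonzero entries now occur only in different copies. Their rotations commute, so these ties do not affect the update.

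**Step 3: the loss.** We use the conjugate construction for smooth convex interpolation of Taylor et al. (2017). Cycles have been used to disprove convergence of other first-order methods by Lessard et al. (2016) and Goujaud et al. (2023).

Put $\lambda=2b+2$, $\beta=(4b+2)^2/2$ and $G_t=R_t(\lambda I-A_t)$. By (9), we have $\|G_t\|_{op}\le3b+2$ and $\|G_t-G_{t'}\|\le(4b+2)\delta$. Also,
$$\langle G_t-G_{t'},R_t\rangle=\tfrac\lambda2\delta^2+\langle A_{t'},R_{t'}^\top R_t\rangle\ge\delta^2\ge\frac{\|G_t-G_{t'}\|^2}{2\beta}. \tag{10}$$

For a probability vector $w$ on $\mathbb Z_T$, write $G_w=\sum_tw_tG_t$. Define, on $\mathbb R^{n\times n}$,
$$f(R)=\max_w\Big\{\langle G_w,R\rangle+\frac1{2\beta}\Big(\sum_tw_t\|G_t\|^2-\|G_w\|^2\Big)\Big\}.$$
This is the convex conjugate of the sum of $\|G\|^2/(2\beta)$ and a polyhedral convex function whose domain is the convex hull of the $G_t$. That sum is $1/\beta$-strongly convex. Hence $f$ has a $\beta$-Lipschitz Euclidean gradient, equal to $G_w$ at a maximizer. This gradient always has operator norm at most $3b+2$.

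The expression being maximized is concave in $w$. At $R=R_t$, its derivative from vertex $t$ towards vertex $t'$ is
$$\langle G_{t'}-G_t,R_t\rangle+\frac{\|G_{t'}-G_t\|^2}{2\beta},$$
which is nonpositive by (10). So vertex $t$ is a maximizer, $f(R_t)=\lambda n$, and the Euclidean gradient at $R_t$ is $G_t$.

Let $\mathcal L$ be the restriction of $-f$ to $SO(n)$. By (2), it is two-sided $(\beta+3b+2)$-smooth. Its gradient at $R_t$ is the skew-symmetric part of $-R_t^\top G_t$, which is $A_t$. Overlapping GCD-G therefore follows the periodic orbit, and the loss is constant along it. Replacing $\mathcal L(R)$ by $\mathcal L(R_0R)$ moves the initial point to the identity. ∎

## 4 Conclusion

We have determined, up to constants, the cost of allowing overlap in greedy Givens coordinate descent on smooth losses. With $N$ pairs, reducing the learning rate by a factor of order $\log N$ is sufficient for convergence to stationarity, and in the worst case it is necessary. The cost comes from the order of the rotations, since shuffling the same pairs removes it.

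The lower bound is asymptotic and its constants are large, so it does not account quantitatively for experiments in a few hundred dimensions. The cycling loss is constructed for the given $N$ and learning rate, and we do not claim that its orbit is attracting.

## A Convergence Results

**Proof of Lemma 1.** (a) The normal form of $A$ gives a plane rotation generator $J$ with $\|J\|^2=2$, $e^{2\pi J}=I$ and $\langle A,J\rangle=2\|A\|_{op}$. Taking $X=-2\pi J$ in (1) gives $4\pi\|A\|_{op}\le4\pi^2\eta$.

(b) Write $Q=Re^Z$ with $Z$ skew-symmetric and $\|Z\|_{op}\le\pi$. By (a), the derivative of $\mathcal L(Re^{tZ})$ is at most $\pi\eta\|Z\|_*$ in absolute value. Since $|\theta|\le\frac\pi2|e^{\mathrm i\theta}-1|$ on $[-\pi,\pi]$, we have $\|Z\|_*\le\frac\pi2\|Q-R\|_*$.

(c) Write $Q=e^Z$ with $\|Z\|_{op}\le\pi$. By (1), (2) and (a),
$$\mathcal L(RQ)-\mathcal L(R)\le\langle A,Q-I\rangle+\tfrac{\pi+1}2\eta\|Z\|^2.$$
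Now use $\|Z\|\le\frac\pi2\|Q-I\|$ and $(\pi+1)\pi^2/8<6$. ∎

**Proof of Lemma 2.** For skew-symmetric $Y$ and $Z$, differentiating $e^{(1-t)(Y+Z)}e^{tY}e^{tZ}$ gives the standard identity
$$e^Ye^Z-e^{Y+Z}=\int_0^1\!\!\int_0^te^{(1-t)(Y+Z)}e^{(t-u)Y}\,[Y,Z]\,e^{uY}e^{tZ}\,du\,dt.$$
The two factors surrounding $[Y,Z]$ are orthogonal. Their Frobenius distances from $I$ sum to at most $\|Y\|+\|Z\|$. Using $\|PQ\|_*\le\|P\|\|Q\|$, we obtain
$$\|e^Ye^Z-e^{Y+Z}\|_*\le\tfrac12\|[Y,Z]\|_*\le\|Y\|\|Z\|, \tag{11}$$
$$\big\|e^Ye^Z-e^{Y+Z}-\tfrac12[Y,Z]\big\|_*\le\tfrac12(\|Y\|+\|Z\|)\,\|[Y,Z]\|. \tag{12}$$

(a) We use induction on $K$. For $K=1$ the error is zero. Otherwise, split the matchings into two consecutive groups of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$, with angle matrices $Y$ and $Z$. Their supports are disjoint, so $\|Y\|^2+\|Z\|^2=\|X\|^2$. Replacing the two sweeps by $e^Y$ and $e^Z$ costs at most $\frac12(\lceil\log_2K\rceil-1)\|X\|^2$. By (11), merging the exponentials costs at most $\frac12\|X\|^2$.

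(b) Generate the order by giving the pairs independent uniform times in $[0,1)$. For each dyadic interval of length $2^{-\ell}$, exponentiate the sum of the $X_e$ whose times lie in it. Let $Q_\ell$ be the ordered product of these exponentials. Then $Q_0=e^X$, and almost surely $Q_\ell=\Pi_\sigma(X)$ for all large $\ell$.

Fix an interval at level $\ell$. Let $Y$ and $Z$ be the sums over its two halves, each of length $h=2^{-\ell-1}$. Then $\mathbb E\|Y\|^2=\mathbb E\|Z\|^2=h\|X\|^2$. The commutator has zero diagonal, and for $i\ne j$,
$$[Y,Z]_{ij}=\sum_{v\notin\{i,j\}}X_{iv}X_{vj}\,\omega_v.$$
For fixed $i$ and $j$, the $\omega_v$ are independent. Each equals $1$ or $-1$ with probability $h^2$ apiece, and is $0$ otherwise. Hence
$$\mathbb E\|[Y,Z]\|^2\le2h^2\sum_v\Big(\sum_iX_{iv}^2\Big)^2\le2h^2r^2\|X\|^2.$$
By Cauchy–Schwarz, the right side of (12) has expectation at most $\sqrt2\,h^{3/2}r\|X\|^2$.

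Now condition on the level $\ell$ interval of every pair. The subdivisions of different intervals are independent, so the conditional expectation of $Q_{\ell+1}$ is a product of $1/(2h)$ contractions. Each commutator has conditional mean zero, since the two halves are exchangeable. Telescoping the product and applying (12) gives
$$\|\mathbb EQ_{\ell+1}-\mathbb EQ_\ell\|_*\le\sqrt{h/2}\;r\|X\|^2.$$
The sum of $\sqrt{h/2}$ over $h=\frac12,\frac14,\dots$ is less than 2.

(c) Let $|X|$ be the entrywise absolute value of $X$. The degree $p$ part is a sum of distinct words of length $p$ in the $X_e$, with coefficients in $[0,1]$. It is therefore bounded entrywise in absolute value by $|X|^p$, whose Frobenius norm is at most $\|X\|^p$. ∎

**Proof of Theorem 1.** Put $X=-\alpha A_\sigma$, $x=\|X\|$ and $\Pi=\Pi_\sigma(X)$. Then $\langle A,X\rangle=-x^2/\alpha$, and (4) asks for a decrease of at least $x^2/(2\alpha)$.

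(a) Apply (1) to $Re^X$, followed by Lemmas 1(b) and 2(a):
$$\mathcal L(R\Pi)-\mathcal L(R)\le-\frac{x^2}\alpha+\frac{\eta x^2}2\Big(1+\frac{\pi^2}2\lceil\log_2K\rceil\Big).$$
The claim follows because $\pi^2/2<5$.

(b) Since $\|\Pi-I\|^2=-2\langle I,\Pi-I\rangle$, Lemma 1(c) reads
$$\mathcal L(R\Pi)-\mathcal L(R)\le\langle A-12\eta I,\Pi-I\rangle.$$
By Lemma 1(a), $\|A-12\eta I\|_{op}\le\sqrt{144+\pi^2}\,\eta<13\eta$, and every row of $X$ has norm at most $\pi\alpha\eta$. Taking expectations and using (2) and Lemma 2(b),
$$\mathbb E\,\mathcal L(R\Pi)-\mathcal L(R)\le-\frac{x^2}\alpha+13\eta\big(\tfrac12+2\pi\alpha\eta\big)x^2\le-\frac{x^2}{2\alpha}.$$

(c) Let $J$ generate a Givens rotation, with $\|J\|^2=2$. Suppose the closed geodesic $R^*e^{\theta J}$ lay in $\{\mathcal L<\mathcal L(R_0)\}$. The loss along it would be convex and periodic, hence constant, contradicting uniqueness of the minimizer. So for some $|\theta|\le\pi$,
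$$\mathcal L(R_0)\le\mathcal L(R^*e^{\theta J})\le\mathcal L(R^*)+\pi^2\eta.$$
Applying (1) in the direction $-A/\eta$ gives $\|A\|^2\le2\eta(\mathcal L(R)-\mathcal L(R^*))\le2\pi^2\eta^2$. Thus $x\le\sqrt2\pi/30<0.15$.

By Lemma 2(c), $\|\Pi-I\|\le x/(1-x)$ and $\|\Pi-I-X\|\le x^2/(1-x)$. Lemma 1(c) now gives
$$\mathcal L(R\Pi)-\mathcal L(R)\le-\frac{x^2}\alpha+\eta x^2\Big(\frac{\sqrt2\pi}{1-x}+\frac6{(1-x)^2}\Big)\le-\frac{x^2}\alpha+14\eta x^2\le-\frac{x^2}{2\alpha}.\qquad∎$$

**Proof of Corollary 1.** The $N$ largest pairs satisfy $\|A_\sigma\|^2\ge N\|A\|^2/\binom n2$, and using all pairs gives $A_\sigma=A$. Summing (4) over the iterations proves (a) and (b).

For (c), put $\delta_t=\mathcal L(R_t)-\mathcal L(R^*)$. By Theorem 1(c), the losses never increase. Convexity along the geodesic to $R^*$ gives $\delta_t\le D\|\nabla\mathcal L(R_t)\|$, so $\delta_{t+1}\le\delta_t-\alpha\delta_t^2/(2D^2)$. As long as $\delta_{t+1}>0$, this implies $1/\delta_{t+1}\ge1/\delta_t+\alpha/(2D^2)$. Hence $\delta_T\le2D^2/(\alpha T)=60\eta D^2/T$. ∎
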